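# Nonparametric Bayesian Calibration on Rough Domains: The Critical Hölder Exponent in the Plane Is 2/7

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regularity of the posterior in nonparametric Bayesian calibration is limited by that of the push-forward density of the prior. We ask how regular this density is when the boundary of the parameter domain is unrestricted. For $m$ observations and $m+1$ parameters, we construct one domain that is bad for every smooth model. With the uniform prior, the push-forward density is not Hölder of any order above $2/(2m+5)$ near any regular value whose contour reaches the outer boundary. Conversely, take any compact domain, bounded prior density, and $C^1$ model with more parameters than observations. After almost every perturbation of the model in an explicit polynomial family, the push-forward density is Hölder near all regular values, of every order below $1/(8m+4)$, and of every order below $2/7$ if $m=1$. The critical exponent is therefore exactly $2/7$ for two parameters and one observation, and has order $1/m$ whenever the contours are curves.

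## 1. Introduction

A ***computer model*** $Q$ maps physical parameters to observable quantities. When the parameters vary between trials, the ***calibration problem*** asks for a distribution on the parameters that reproduces the distribution of the observations. Shi, Yang, Chi, Bingham, Butler, Estep and Wang [1] solve it by disintegrating a prior along the ***generalized contours*** $Q^{-1}(q)$. Their posterior density has the push-forward density of the prior in its denominator. That density is an integral over the part of a contour inside the parameter domain, so it is sensitive to how contours meet the boundary.

### 1.1. Boundaries and the regularity of the posterior

The continuity theorem of [1, Sec. 3.4] assumes a $C^1$ boundary that every contour meets transversally. Figure 2 of [1] illustrates two threats to continuity: a tangent contour and a fractal boundary. Some tangency is unavoidable for a $C^1$ model (Theorem 2.4). This raises two questions. Can the boundary hypothesis be dropped, at least for typical models? If so, how far can continuity be strengthened?

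### 1.2. Overview of the results

We construct a single domain on which no smooth model achieves more than a specific Hölder exponent. The domain does not depend on the model, so no choice of smooth perturbation avoids the obstruction. We then show that almost every model does achieve a positive exponent at its regular values, with no condition on the boundary and no continuity of the prior. For two parameters and one observation, both exponents equal $2/7$.

### 1.3. Related research

#### Calibration

The density formula appears in [1, 2]. Prasadan, Estep and Bingham [3] prove continuity of the solution operator with respect to the input distribution. Our question concerns the regularity of an individual solution.

#### Regularity of push-forward measures

The $L^2$ methods of Falconer [4] for linear maps, and of Peres and Schlag [5] for more general families, give continuity of almost every push-forward of a bounded density from $\mathbb R^n$ to $\mathbb R^m$ when $n>2m$. This excludes one-dimensional contours, where Besicovitch sets obstruct the linear problem. Results for individual analytic or polynomial maps, such as [6, 7], concern smooth or log-concave measures. We know of no earlier sharp Hölder exponent for typical smooth maps and rough densities, and no earlier example that works against all smooth maps.

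#### Averages over curves

The positive result for $m=1$ rests on a moment bound of local smoothing type. The fourth moment theory of Guth, Wang and Zhang [8] leads to the exponent $1/4$. Families with more parameters are studied by Zahl [9] and by Chen, Guo and Yang [10], and dilates of space curves by Gan, Maldague and Oh [11]. We need a seventh moment bound for bounded inputs only. We derive it from the square function estimates of Guth and Maldague [12], which extend [8, 13], using the high–low frequency decomposition of those papers. No other part of our argument depends on [12].

The reduction to separated intervals is a simple form of an idea of Bourgain and Guth [14]. The slits in our example are versions of the standard Knapp wave packets. Our meaning of "almost every model" follows the notion of prevalence [15].

### 1.4. Outline

Sec. 2 formulates the problem and Sec. 3 states the main results. Sec. 4 gives examples and Sec. 5 concludes. All proofs are in Appendix A.

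## 2. Formulation of the regularity problem

### 2.1. The posterior density

**Assumption 2.1.** $\Lambda\subset\mathbb R^n$ is compact and $1\le m<n$. The model $Q$ is a $C^1$ map from a neighborhood of $\Lambda$ to $\mathbb R^m$. The prior $P_{\mathrm p}$ has a bounded measurable density $\rho_{\mathrm p}$ on $\Lambda$.

Suppose the push-forward $QP_{\mathrm p}$ has density $\tilde\rho$, and the observed distribution is absolutely continuous with respect to $QP_{\mathrm p}$, with Lebesgue density $\rho_{\mathcal D}$. The posterior density is then [1, 2]
$$\rho_\Lambda(\lambda)=\rho_{\mathrm p}(\lambda)\,\frac{\rho_{\mathcal D}(Q(\lambda))}{\tilde\rho(Q(\lambda))}.\tag{2.1}$$

**Definition 2.2.** A point $q$ is a ***regular value*** if the Jacobian $J_Q$ has rank $m$ on $Q^{-1}(q)\cap\Lambda$. For $0<\alpha\le1$, a measure is ***$C^\alpha$ near a point*** if its restriction to some neighborhood of that point has an $\alpha$-Hölder density.

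A contour at a regular value may touch the boundary in any way. For smooth (that is, $C^\infty$) models, Sard's theorem shows that the regular values form an open set of full measure. The next result, proved in Sec. A.1, reduces the problem to the push-forward.

**Theorem 2.3.** *Let Assumption 2.1 hold with the uniform prior, and let the posterior be given by (2.1). Suppose $\lambda\in\operatorname{int}\Lambda$, $q=Q(\lambda)$ is a regular value, and $\rho_{\mathcal D}$ is positive and Lipschitz near $q$. Then the posterior is $C^\alpha$ near $\lambda$ if and only if $QP_{\mathrm p}$ is $C^\alpha$ near $q$.*

### 2.2. The transversality condition

The boundary hypothesis of [1] is that $\partial\Lambda=\{B=0\}$ for a $C^1$ function $B$, and that the $(m+1)\times n$ matrix formed from $J_Q$ and $J_B$ has full rank on $\partial\Lambda$.

**Theorem 2.4.** *Under Assumption 2.1, this hypothesis never holds on all of $\partial\Lambda$.*

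The proof is in Sec. A.1. The argument in [1] is local, and this observation does not affect its use at individual transversal contours.

### 2.3. Almost every model

For coefficients $a=(a_{ij})$ with $a_{ij}\in\mathbb R^m$, set
$$Q_a(\lambda)=Q(\lambda)+\sum_{i=1}^n\sum_{j=1}^{4m-1}a_{ij}\lambda_i^j.\tag{2.2}$$

**Definition 2.5.** The ***critical exponent*** $\alpha^*(n,m)$ is the supremum of the $\alpha\le1$ with the following property. Whenever Assumption 2.1 holds and $Q$ is smooth, $Q_aP_{\mathrm p}$ is $C^\alpha$ near every regular value of $Q_a$, for Lebesgue almost every $a$.

## 3. Regularity properties of the posterior

### 3.1. A domain that is bad for every smooth model

Let $D$ be the open unit ball in $\mathbb R^n$. The main result is proved in Sec. A.2.

**Theorem 3.1.** *Let $n=m+1$. There is a set $\Lambda_*\subset\overline D$, the closure of a connected open set with boundary of measure zero, whose uniform prior $P_{\mathrm p}$ has the following property. Let $Q$ be any smooth map from a neighborhood of $\overline D$ to $\mathbb R^m$, and let $z\in\partial D$ be any point where $J_Q$ has rank $m$. Then $QP_{\mathrm p}$ is not $C^\alpha$ near $Q(z)$ for any $\alpha>2/(2m+5)$.*

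The set $\Lambda_*$ satisfies the standing conditions on the domain in [1, Sec. 3.1].

The following count explains the exponent when $m=1$. Place about $r^{-2}$ boxes of size $r$ in the plane. In each, cut a fan of cubic slits of width $\delta$, whose quadratic and cubic coefficients are random. Whatever the model, some slit in each fan has the slope of a contour. The other two coefficients match that contour well enough with probabilities about $\delta/r^2$ and $\delta/r^3$. The expected number of contours that run the length of a slit is therefore about $\delta^2r^{-7}$. Each produces a change of size $r$ in $\tilde\rho$ over a distance $\delta$, and there are many once $r\gg\delta^{2/7}$.

### 3.2. Hölder continuity for almost every model

Set $\beta_1=2/7$, and $\beta_m=1/(8m+4)$ for $m\ge2$. The next result is proved in Secs. A.3–A.5.

**Theorem 3.2.** *Let Assumption 2.1 hold. For almost every $a$, the measure $Q_aP_{\mathrm p}$ is $C^\alpha$ near every regular value of $Q_a$, for every $\alpha<\beta_m$.*

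### 3.3. The critical exponent

**Theorem 3.3.** *We have*
$$\alpha^*(2,1)=\frac27,\qquad \frac1{8m+4}\le\alpha^*(m+1,m)\le\frac2{2m+5}.$$

The lower bounds are Theorem 3.2. For the upper bounds, apply Theorem 3.1 to $Q_a$, where $Q$ is linear of rank $m$ and $a$ is small, so that all values are regular.

## 4. Examples

**Example 4.1.** Let $m=1$ and let $Q$ be smooth with no critical point in the closed unit disk. Its extreme values are attained on the circle, so every value is attained there. By Theorems 2.3 and 3.1, for any positive Lipschitz $\rho_{\mathcal D}$, the uniform prior posterior on $\Lambda_*$ is not $C^\alpha$ near any interior point for any $\alpha>2/7$. After $\Lambda_*$ is rescaled into the unit square, this covers the decay model $Q=\lambda_1e^{-\lambda_2T}$ of [1] for all $T$ at once.

**Example 4.2.** Exceptional models must be allowed in Theorem 3.2. Take the uniform prior on $([0,2]\times[0,1])\cup([0,1]\times[1,2])$ and $Q=\lambda_2$. Then $\tilde\rho$ jumps from $2/3$ to $1/3$ at the regular value $1$.

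**Example 4.3.** Critical values must also be excluded. For the uniform prior on $[-1,1]^2$ and $Q=\lambda_1\lambda_2$, we have $\tilde\rho(q)=\frac12\log(1/|q|)$. By the Morse lemma, the singularity survives every small perturbation (2.2).

## 5. Conclusion

For almost every model and any bounded prior density, continuity of the push-forward at regular values needs no boundary hypothesis, and it improves to Hölder continuity. In the plane the improvement stops at $2/7$.

We have not decided the endpoint $\alpha=2/7$ or the exact exponent for $m\ge2$. When the contours have dimension at least two, we do not expect the exponents of Theorem 3.2 to be optimal.

## Appendix A. Proofs

### A.1. Proofs of Theorems 2.3 and 2.4

*Proof of Theorem 2.3.* Cover $Q^{-1}(q)\cap\Lambda$ by finitely many $C^1$ charts in which $Q$ is a coordinate projection. These show that $\tilde\rho$ is bounded above near $q$. A chart around $\lambda$ inside $\Lambda$ shows that it is bounded away from zero. Hence $\tilde\rho$ has an $\alpha$-Hölder version near $q$ exactly when $\rho_{\mathcal D}/\tilde\rho$ does. By (2.1) and Fubini's theorem in the last chart, this happens exactly when $\rho_\Lambda$ has one near $\lambda$. ∎

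*Proof of Theorem 2.4.* Maximize the first component $Q_1$ over the nonempty compact set $\{B=0\}$. At a maximizer, either $\nabla B=0$ or $\nabla Q_1$ is a multiple of $\nabla B$. The $m+1\le n$ rows are therefore dependent. ∎

### A.2. Proof of Theorem 3.1

We first work in one cube at one scale. Fix a closed axis-parallel cube $S\subset D$ and a number $L\ge1$. Choose one coordinate $x$, and call the others $y=(y_1,\dots,y_m)$. Fix
$$\frac2{2m+5}<\theta<\frac1{m+2},\qquad \gamma=(2m+5)\theta-2>0,$$
and an integer $s=s(\theta)>\max\{m+3,\,(m+2)n/\gamma\}$. Let $\mathcal Q$ be the class of smooth maps satisfying
$$\|Q\|_{C^s([-1,1]^n)}\le L,\qquad \|(\partial_yQ)^{-1}\|\le L\ \text{ on }S.$$

For small $\delta>0$ put $r=\delta^\theta$, so that
$$r^{m+3}=o(\delta),\qquad \delta=o(r^{m+2}).\tag{A.1}$$
With $\eta=\delta/(20L)$ and $\psi(q)=(1-|q|)_+$, define
$$T(Q,\Lambda,q,q')=\eta^{-m}\int_\Lambda\Big[\psi\Big(\frac{Q-q}\eta\Big)-\psi\Big(\frac{Q-q'}\eta\Big)\Big]\,d\lambda.$$
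Constants in the next lemma may depend on $m,S,L,\theta$, but not on $\delta$, $Q$ or $E$.

**Lemma A.1.** *For each small $\delta$ there is a random compact set $H\subset\operatorname{int}S$, with boundary of measure zero and with $S\setminus H$ connected, that has the following property. For each measurable $E\subset D\setminus S$, outside an event of probability $o(1)$, every $Q\in\mathcal Q$ admits points $q,q'$ within $\delta$ of $Q(S)$ such that*
$$|q-q'|\le C\delta,\qquad |T(Q,E\cup(S\setminus H),q,q')|\ge c\,\delta^\theta.$$

*Proof.* Translate coordinates so that $S=[-4\ell,4\ell]^n$. Contours in $S$ solve $y'=-(\partial_yQ)^{-1}\partial_xQ$. Their Taylor coefficients of orders $1,\dots,m+3$ are bounded by some $K\ge1$, uniformly over $\mathcal Q$. Those of order at most $m+2$ are uniformly Lipschitz in the initial point. Put
$$\kappa=1/30,\qquad A=mK/\ell,\qquad K_1=mKA^m,\qquad C_1=1+K/\kappa.$$

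*Step 1: the random set.* Take a grid of points $(x_R,y_R)$ in $[-\ell,\ell]^2$ with spacing $10C_1r$. There are $\asymp r^{-2}$ of them. For each, draw $b_1,b_2$ independently and uniformly from $[-2K_1,2K_1]$. With $X=x-x_R$, define
$$\Phi_R(x,y)=\frac{y_1-y_R+\sum_{j=2}^mA^jy_jX^j-b_1X^{m+1}-b_2X^{m+2}}{1+\kappa X/r}$$
and the *box*
$$R=\{0\le X\le r,\ |\Phi_R|\le C_1r,\ |y_j|\le2\ell\text{ for }j\ge2\}.$$
On $R$ we have $|y_1-y_R|\le3C_1r$, so the boxes are disjoint and lie in $\operatorname{int}S$.

The *slits* of $R$ are the points of $R$ with $\operatorname{dist}(\Phi_R,\delta\mathbb Z)\le\delta/4$. Divide $R$ into closed *cells* by a grid of mesh $r$ in $(y_2,\dots,y_m)$. If $m=1$, there is one cell. Each cell has diameter $O(r)$. Toss an independent fair coin for each cell, and on heads put its intersection with the slits into $H$.

The boundary of $H$ has measure zero. Any point of $R\setminus H$ can leave $R$ without meeting $H$ by varying $x$ with $\Phi_R,y_2,\dots,y_m$ held fixed. So $S\setminus H$ is connected.

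*Step 2: a contour that follows a slit.* Fix $Q\in\mathcal Q$ and a box $R$. Let $\varphi^t$ be the contour through $(x_R,y_R+t_1,t_2,\dots,t_m)$. Let $v_{j,i}(t)$ be the $i$th Taylor coefficient of $\varphi_j^t$ at $x_R$. Expand
$$\varphi_1^t-y_R+\sum_{j=2}^mA^j\varphi_j^tX^j=t_1+\sum_{i=1}^{m+2}w_i(t)X^i+O(r^{m+3}).$$
Here $w_1=v_{1,1}$ and $|w_{m+1}|,|w_{m+2}|\le K_1$. For $2\le i\le m$,
$$w_i=A^it_i+v_{1,i}+\sum_{j=2}^{i-1}A^jv_{j,i-j}.$$

The continuous map
$$t\mapsto\big(rw_1/\kappa,\ t_2-A^{-2}w_2,\ \dots,\ t_m-A^{-m}w_m\big)$$
sends the set $\{|t_1|\le Kr/\kappa,\ |t_j|\le\ell\text{ for }j\ge2\}$ into itself, because $mK/A=\ell$. Brouwer's theorem gives $t$ with $w_1=\kappa t_1/r$ and $w_2=\dots=w_m=0$. Round $t_1$ to the nearest multiple of $\delta$, keeping the name $t$. Then
$$|w_1-\kappa t_1/r|\le\frac{\kappa\delta}{2r}+O(\delta),\qquad w_2,\dots,w_m=O(\delta).$$
Write $\varphi$ for this contour and $\lambda_R$ for its initial point. Neither depends on the random choices.

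Call $R$ *matched* if
$$|b_1-w_{m+1}|\le\kappa\delta r^{-m-1},\qquad |b_2-w_{m+2}|\le\kappa\delta r^{-m-2}.$$
By (A.1), boxes are matched independently with a common probability $\pi\asymp\delta^2r^{-2m-3}$. In a matched box, the expansion and (A.1) give
$$|\Phi_R(x,\varphi(x))-t_1|\le\tfrac52\kappa\delta+o(\delta)\le\delta/10\qquad(0\le X\le r).\tag{A.2}$$

*Step 3: the effect of one coin.* Let $\tilde\varphi$ be the contour whose initial point is $\lambda_R$ shifted by $\delta/2$ in the $y_1$ direction. Let $q_R,q_R'$ be the values of $Q$ on $\varphi,\tilde\varphi$, so that $|q_R-q_R'|\le C\delta$. Write $T_R=T(Q,E\cup(S\setminus H),q_R,q_R')$.

Suppose $R$ is matched. Gronwall's inequality gives $\tilde\varphi-\varphi=(\delta/2)e_1+O(r\delta)$ for $0\le X\le r$. Hence
$$|\Phi_R(x,\tilde\varphi(x))-t_1-\delta/2|\le\delta/10+\delta/60+o(\delta).\tag{A.3}$$

Note that $|\nabla_y\Phi_R|\le1+o(1)$. For a small constant $c$, (A.2) shows that the tube $\{0\le X\le r,\ |y-\varphi(x)|\le c\delta\}$ lies in the slits of $R$. On this tube $\psi((Q-q_R)/\eta)\ge1/2$. The tube has volume $\asymp r\delta^m$ and meets $O(1)$ cells. Choose a cell $Z_R$ containing a fixed fraction of its volume.

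The cell $Z_R$ lies within $O(r)$ of $\lambda_R$. So if $(x,y)\in Z_R$ and $|Q(x,y)-q_R'|<\eta$, then
$$|y-\tilde\varphi(x)|\le(L+o(1))\eta=\delta/20+o(\delta).$$
By (A.3), such a point has $|\Phi_R-t_1-\delta/2|<\delta/4$, so it is not in a slit. The second term of $T_R$ thus receives nothing from the slits in $Z_R$. Consequently, changing the coin of $Z_R$ changes $T_R$ by at least $c_0r$, for a constant $c_0>0$.

*Step 4: many independent trials.* Choose $C_2$ so that, for every matched box, $Q(Z_R)$ and the $\eta$-balls around $q_R,q_R'$ lie within $C_2r/3$ of $q_R$. Partition $\mathbb R^m$ into cubes of side $C_2r$, and group all boxes according to the cube containing $q_R$. This grouping is not random.

Each group has $O(1/r)$ members. Indeed, $x_R$ takes $O(1/r)$ values. For each value, the points $\lambda_R$ are $r$-separated, while $Q(x_R,\cdot)$ is uniformly bi-Lipschitz on balls of a fixed radius.

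Color the cubes by the parities of their indices. Keep one of the $2^m$ colors that accounts for $\gtrsim r^{-2}$ boxes. Distinct cubes of this color are at least $C_2r$ apart.

Reveal all the coefficients $b_1,b_2$. From each retained group that has a matched box, select one, and let $J$ be the number selected. Reveal all coins except those of the selected cells $Z_R$. By the separation, each selected $T_R$ now depends only on its own coin. By Step 3, the events $|T_R|\ge c_0r/2$ are conditionally independent and each has probability at least $1/2$.

A group of size $\nu$ has $\nu\pi\lesssim(\delta/r^{m+2})^2=o(1)$, so it contains a match with probability at least $\nu\pi/2$. Therefore
$$\Pr\Big(\max_R|T_R|<c_0r/2\Big)\le\mathbb E\,2^{-J}\le\prod_{\text{groups}}\Big(1-\frac{\nu\pi}4\Big)\le e^{-c\pi r^{-2}}\le e^{-c'\delta^{-\gamma}}.\tag{A.4}$$

*Step 5: all models at once.* A ball in $C^s([-1,1]^n)$ has $\varepsilon$-entropy $O(\varepsilon^{-n/s})$ in the uniform norm [16]. So $\mathcal Q$ contains a $\delta^{m+2}$-net whose cardinality has logarithm $O(\delta^{-(m+2)n/s})=o(\delta^{-\gamma})$. By (A.4), with probability $1-o(1)$ every member of the net has $\max_R|T_R|\ge c_0r/2$.

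Changing $Q$ by at most $\delta^{m+2}$, with $q,q'$ fixed, changes $T$ by $O(\eta^{-m-1}\delta^{m+2})=O(\delta)=o(r)$. This extends the conclusion to all of $\mathcal Q$. ∎

*Proof of Theorem 3.1.* A *label* consists of a rational $\theta$ in the range above, a positive integer $L$, and a choice of the coordinate $x$. List the labels so that each appears infinitely often. In the shell $1-2^{-j}<|\lambda|<1-2^{-j-1}$, place finitely many disjoint cubes of diameter at most $2^{-j}$ that come within $2^{1-j}$ of every point of $\partial D$. Give them the $j$th label. Enumerate all these cubes as $S_1,S_2,\dots$.

Apply Lemma A.1 independently in each $S_k$, obtaining sets $H_k$ and constants $c^{(k)},C^{(k)}$. Take $\delta_k\le2^{-k}$ so small that the failure probability is at most $2^{-k-1}$ and
$$c^{(k)}\ge\delta_k^{1/k},\qquad C^{(k)}\le\delta_k^{-1/k}.$$
Let $\Omega=D\setminus\bigcup_kH_k$. Conditionally on the other cubes, the lemma applies to $S_k$ with $E=\Omega\setminus S_k$. Hence there is a realization for which its conclusion holds for every $k$. Fix one.

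The family of cubes is locally finite in $D$, so $\Omega$ is open and connected, and $\partial\Omega$ has measure zero. Put $\Lambda_*=\overline\Omega$.

Let $Q,z,\alpha$ be as in the theorem, and extend $Q$ smoothly from $\overline D$ to $\mathbb R^n$. Choose a label with $\theta<\alpha$, with $\partial_yQ(z)$ invertible, and with $L$ large enough that $Q\in\mathcal Q$ for all cubes close to $z$. A subsequence of cubes with this label converges to $z$. If $QP_{\mathrm p}$ were $C^\alpha$ near $Q(z)$, then far along this subsequence
$$\delta_k^{\theta+1/k}\le|T|\le C|q-q'|^\alpha\le C\delta_k^{\alpha(1-1/k)},$$
with $C$ independent of $k$. This contradicts $\theta<\alpha$. ∎

### A.3. A level set estimate in every dimension

Let $\mathcal P_d$ be the space of $\mathbb R^m$-valued polynomials in $x$ of degree at most $d$. Identify it with its space of coefficients, and let $U$ be the unit cube there. For large $N$, let $\mathcal G_N$ consist of the functions
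$$g(x,y)=\int\hat g(x,\xi)e^{i\xi\cdot y}\,d\xi,\qquad (x,y)\in[0,1]\times\mathbb R^m,$$
such that $|g|\le1$ and $\hat g$ is bounded, measurable, and supported in $N/2\le|\xi|\le2N$. For an interval $I\subset[0,1]$ and $u\in\mathcal P_d$, put
$$F_I(u)=\int_Ig(x,u(x))\,dx,\qquad F=F_{[0,1]}.$$

The class $\mathcal G_N$ is invariant under
$$g(x,y)\mapsto\epsilon(x)\,g(x,y+v(x))\tag{A.5}$$
for measurable $v$ and $|\epsilon|\le1$. Thus an integral estimate on $U$ that is uniform over $\mathcal G_N$ holds on every translate of $U$. It then also holds against any weight whose suprema over the unit lattice cubes are summable. Below, implied constants do not depend on $N$ or $g$.

**Lemma A.2.** *Suppose $d\ge2k-1$, and $I_1,\dots,I_k$ have length $r$ and mutual distances at least $r$. Then*
$$\int_U\prod_{i=1}^k|F_{I_i}|^2\lesssim r^k(Nr^{2k-2})^{-k}.$$

*Proof.* Majorize $1_U$ by a nonnegative Schwartz function $w$ with compact spectrum. Expand the product using points $x_i,x_i'\in I_i$ and frequencies $\xi_i,\xi_i'$. The integral in $u$ vanishes unless the functional
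$$u\mapsto\sum_i\big(\xi_i\cdot u(x_i)-\xi_i'\cdot u(x_i')\big)$$
has norm $O(1)$. Apply it to the polynomial
$$\frac{\xi_i}{|\xi_i|}(x-x_i')\prod_{j\ne i}(x-x_j)(x-x_j').$$
This gives $|x_i-x_i'|\lesssim(Nr^{2k-2})^{-1}$ for every $i$. Only such points contribute. For each choice of them, the $u$-integral of the product of the $g$'s against $w$ is at most $\int w$ in absolute value. ∎

**Theorem A.3.** *Let $d=4m-1$ and $0<\alpha<\beta_m$. There is $c>0$ such that*
$$|\{u\in U:|F(u)|>N^{-\alpha}\}|\lesssim N^{-m-c}.$$

*Proof for $m\ge2$.* Put $k=2m$. Partition $[0,1]$ into intervals of equal length $r\asymp N^{-\alpha}$, with $(2k+1)r\le N^{-\alpha}$. Every $|F_I|$ is at most $r$, and the intervals with $|F_I|\le r^2$ contribute at most $r$ in total.

So if $|F|>N^{-\alpha}$, more than $2k$ intervals have $|F_I|>r^2$, and $k$ of these are pairwise nonadjacent. There are at most $r^{-k}$ such tuples. Lemma A.2 and Markov's inequality bound the measure by a constant times
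$$r^{-k}\,r^{-4k}\,r^k(Nr^{2k-2})^{-k}\asymp N^{-2m(1-(4m+2)\alpha)}.$$
The exponent is less than $-m$ because $\alpha<1/(8m+4)$. ∎

### A.4. Proof of Theorem A.3 for one observation

Now $m=1$. Write $X\lessapprox Y$ if $X\le C_\varepsilon N^\varepsilon Y$ for all $\varepsilon>0$. By Markov's inequality, it suffices to prove
$$\int_U|F|^7\lessapprox N^{-3}\qquad(d=3).\tag{A.6}$$

A frequency $\zeta$ is a linear functional on $\mathcal P_d$. Put $\zeta_j(x)=\zeta((\cdot-x)^j)$, so that
$$\zeta_j(x')=\sum_{i\le j}\binom ji(x-x')^{j-i}\zeta_i(x).\tag{A.7}$$
Let $x_\tau$ denote the left endpoint of an interval $\tau$.

**Theorem A.4** (Guth and Maldague [12, Propositions 1.1, 1.2 and 2.1]). *Let $(d,k,p)$ be $(2,0,4)$, $(2,1,2)$, $(3,0,7)$ or $(3,1,4)$. Let $L\ge1$ and $A>0$. For each dyadic $\tau\subset[0,1]$ of length $r$, let $f_\tau$ be a Schwartz function on $\mathcal P_d$ whose spectrum satisfies*
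$$|\zeta_j(x_\tau)|\le LAr^j\quad(0\le j\le d),\qquad \max_{j\le k}r^{-j}|\zeta_j(x_\tau)|\ge A/L.$$
*Then, for every $\varepsilon>0$,*
$$\Big\|\sum_\tau f_\tau\Big\|_p\le C_{\varepsilon,L}\,r^{-\varepsilon}\Big\|\Big(\sum_\tau|f_\tau|^2\Big)^{1/2}\Big\|_p.$$

These are their estimates for the Taylor cone of order $k$. Their coordinates are $\zeta_j/j!$, their scale is $R=r^{-d}$, and $A$ is removed by a dilation.

We treat $d=2$ and $d=3$ together. Set $(p,\nu)=(4,2)$ if $d=2$, and $(p,\nu)=(7,4)$ if $d=3$. Let $I$ range over the dyadic intervals of length $h\asymp N^{-1/d}$, and put
$$M=\sup_{g\in\mathcal G_N}\int_U\Big(\sum_I|F_I|^2\Big)^{\nu/2}.$$

*Step 1: the square function.* Fix a Schwartz function $\phi$ with compact spectrum and $|\phi|\ge1$ on $U$. On the spectrum of $\phi F_I$ we have $\zeta_j(x_I)=\xi(x-x_I)^j+O(1)$ for some $x\in I$ and $|\xi|\asymp N$. Hence $|\zeta_0|\asymp N$ and
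$$|\zeta_j(x_I)|\lesssim Nh^j\qquad(0\le j\le d).\tag{A.8}$$
Put $G_I=|\phi F_I|^2$ and $G=\sum_IG_I$. Theorem A.4 with $k=0$ gives
$$\int_U|F|^p\lessapprox\int G^{p/2}.\tag{A.9}$$
The spectrum of $G_I$ also satisfies (A.8).

*Step 2: averaging in height and slope.* For dyadic $r\in[h,1]$, put $\sigma_1=cr/(Nh^2)$ and $\sigma_0=r\sigma_1$. Let $\chi$ be smooth, equal to $1$ on $[-1,1]$, and supported in $[-2,2]$. Let $G_{I,r}$ be obtained from $G_I$ by the Fourier multiplier
$$\chi(\sigma_0\zeta_0)\,\chi(\sigma_1\zeta_1(x_I)).$$
For small $c$, (A.8) gives $G_{I,h}=G_I$. The multiplier acts by integrating translates by $v=t_0+t_1(x-x_I)$ against an $L^1$-normalized Schwartz kernel at scales $|t_0|\sim\sigma_0$, $|t_1|\sim\sigma_1$.

We claim that
$$\|G_{I,r}\|_\infty\lesssim h^3/r.\tag{A.10}$$
For any $u$, average $|F_I(u+v)|^2$ over $|t_0|\le\sigma_0$, $|t_1|\le\sigma_1$, using a majorant with compact spectrum as in Lemma A.2. The contributing terms satisfy
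$$|\xi-\xi'|\lesssim1/\sigma_0,\qquad |\xi(x-x_I)-\xi'(x'-x_I)|\lesssim1/\sigma_1.$$
Thus $N|x-x'|\lesssim1/\sigma_1+h/\sigma_0\le2/\sigma_1$. The average is therefore $O(h/(N\sigma_1))=O(h^3/r)$. Summing over translates of the rectangle proves (A.10).

We also claim that
$$\int\Big(\sum_I|G_{I,r}|\Big)^{\nu/2}\lesssim M.\tag{A.11}$$
We have $|\phi(u+v)|^2\lesssim(1+|v|)^{10}(1+|u|)^{-10}$ and $\sigma_0,\sigma_1\lesssim1$. So there are probability measures $\mu_I$ with
$$|G_{I,r}(u)|\lesssim(1+|u|)^{-10}\int|F_I(u+v)|^2\,d\mu_I(v).$$
Apply Jensen's inequality to the product of the $\mu_I$. For each choice of translations $(v_I)$, the functions $F_I(\cdot+v_I)$ come from a single member of $\mathcal G_N$, by (A.5). This proves (A.11).

*Step 3: the high–low decomposition.* For dyadic $\tau$ of length $r\in[h,1)$, put
$$f_\tau=\sum_{I\subset\tau}(G_{I,r}-G_{I,2r}).$$
Also put $f_{[0,1]}=\sum_IG_{I,1}$. Then $G=\sum_r\sum_{|\tau|=r}f_\tau$, and (A.10) gives $|f_\tau|\lesssim h^2$.

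Fix $r<1$ and let $A=Nh^2/r^2$. On the spectrum of $G_{I,r}-G_{I,2r}$,
$$\max\{|\zeta_0|,\ |\zeta_1(x_I)|/r\}\asymp A,\qquad |\zeta_j(x_I)|\lesssim Nh^j\le Ar^j\quad(j\ge2).$$
By (A.7), these bounds in terms of $A$ and $r$ also hold at $x_\tau$. Theorem A.4 with $k=1$, followed by (A.11), yields
$$\int\Big|\sum_{|\tau|=r}f_\tau\Big|^\nu\lessapprox\int\Big(\sum_{|\tau|=r}|f_\tau|^2\Big)^{\nu/2}\lesssim h^\nu\int\Big(\sum_{|\tau|=r}|f_\tau|\Big)^{\nu/2}\lesssim h^\nu M.$$
For $r=1$ the first inequality is trivial. There are $O(\log N)$ scales, so
$$\int G^\nu\lessapprox h^\nu M.\tag{A.12}$$

*Step 4: conclusion.* If $d=2$, Lemma A.2 with $k=1$ gives $M\lesssim1/N$. Then (A.9) and (A.12) give
$$\int_U|F|^4\lessapprox N^{-2}.$$

This bound also holds for $d=3$: fix the cubic coefficient and absorb it by (A.5). Now let $d=3$, apply the bound with independent random signs on the intervals $I$, and average over the signs. This gives $M\lessapprox N^{-2}\asymp h^6$. Hence $\int G^2\lessapprox h^6$, and (A.12) gives $\int G^4\lessapprox h^{10}$. By Hölder's inequality,
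$$\int G^{7/2}\le\Big(\int G^2\Big)^{1/4}\Big(\int G^4\Big)^{3/4}\lessapprox h^9\asymp N^{-3}.$$
Together with (A.9), this proves (A.6). ∎

### A.5. Proof of Theorem 3.2

It suffices to treat one rational $\alpha\in(0,\beta_m)$.

**Lemma A.5.** *Let $f$ be bounded, measurable and compactly supported in $\mathbb R\times\mathbb R^m$. For almost every $P\in\mathcal P_{4m-1}$ with $P(0)=0$, the function $\rho_P(q)=\int f(x,q-P(x))\,dx$ has an $\alpha$-Hölder version.*

*Proof.* After an affine change in $x$, we may assume that $f$ is supported in $0\le x\le1$. Restrict $P$ to a bounded set. Let $\Delta_N$ be the Littlewood–Paley projection at dyadic frequency $N$.

Applying $\Delta_N$ to $f$ in the variable $y$ gives a bounded multiple of a member of $\mathcal G_N$. Thus $\Delta_N\rho_P(q)$ is a bounded multiple of $F(q-P)$, and by scaling $f$ we may take the multiple to be $1$. Outside a fixed ball in $q$, this function is $O(1/N)$.

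Suppose $\|\Delta_N\rho_P\|_\infty>2N^{-\alpha}$ with $N$ large. Bernstein's inequality then gives $|\Delta_N\rho_P|>N^{-\alpha}$ on a ball of radius $\asymp1/N$ in a fixed bounded region. By Theorem A.3 and Fubini's theorem, such $P$ form a set of measure $O(N^{-c})$.

The Borel–Cantelli lemma gives $\|\Delta_N\rho_P\|_\infty=O(N^{-\alpha})$ for almost every $P$. This is the Littlewood–Paley criterion for $\alpha$-Hölder continuity. ∎

*Proof of Theorem 3.2.* Let $Z$ be a closed dyadic cube in the domain of $Q$, with center $\lambda_Z$. Let $J$ be a set of $m$ coordinates, and let $M_a(\lambda)$ be the corresponding $m\times m$ block of $J_{Q_a}(\lambda)$. Call $(Z,J)$ *good for $a$* if $M_a(\lambda_Z)$ is invertible and
$$\|M_a(\lambda_Z)^{-1}M_a(\lambda)-\mathrm{Id}\|<1/2\quad\text{on }Z.$$

Choose $i\notin J$, and write $Q_a=\overline Q+P(\lambda_i)$ with $P(x)=\sum_ja_{ij}x^j$. Neither $\overline Q$ nor goodness depends on $P$. For a good pair, the map $\lambda\mapsto(\lambda_{J^c},\overline Q(\lambda))$ is injective on $Z$, with Jacobian bounded away from zero. Hence the image of $\rho_{\mathrm p}1_Z$ under $(\lambda_i,\overline Q)$ has a bounded, compactly supported density $f$. Its image under $Q_a$ has density $\rho_P$, which is $\alpha$-Hölder for almost every $P$ by Lemma A.5.

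The set of $a$ for which this image has an $\alpha$-Hölder density is a countable union of closed sets, by the Arzelà–Ascoli theorem, so Fubini's theorem applies. There are countably many pairs $(Z,J)$. Therefore, for almost every $a$, every good pair gives an $\alpha$-Hölder image.

Fix such an $a$ and a regular value $q$. By compactness, in a sufficiently fine dyadic grid every cube meeting $Q_a^{-1}(q)\cap\Lambda$ is good for some $J$. For the finitely many other cubes meeting $\Lambda$, the compact set $Q_a(Z\cap\Lambda)$ misses $q$. Near $q$, the density of $Q_aP_{\mathrm p}$ is thus a finite sum of $\alpha$-Hölder functions. ∎
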